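# Termination bounds for the linear fractional pricing algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds the number of iterations of Algorithm LFP, the primal algorithm of Bouarab, Desaulniers and Desrosiers for a linear program with $n$ variables. Their super-geometric rate for the minimum reduced cost does not say when this cost becomes zero. For a bounded feasible region, we prove that it becomes zero after $O(\mathcal S\log(n/(\eta r_{\min}))/\log n)$ iterations. Here $\mathcal S$ is the straight-line complexity of the program at accuracy $\eta$, and $r_{\min}$ is the sum of the variables in the first iterate divided by the largest feasible sum. For programs with a finite optimum and at most two nonzeros per column, we obtain $n^{O(1)}\log(2/r)$ iterations, where $r$ is the ratio of the first sum to the last. For a totally unimodular matrix, we obtain $O(n)$ iterations, which is tight. Examples with exponentially long coefficients show that the dependence on $r$ cannot be removed for two nonzeros per column, and that no bound polynomial in $n$ and $\log(1/r)$ holds for general programs.

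**Key Words:** Linear program, linear fractional pricing, Newton–Dinkelbach method, straight-line complexity, generalized flows.

## 1 Introduction

This paper strengthens the convergence analysis of Algorithm LFP, proposed by Bouarab, Desaulniers and Desrosiers [4] (see also [5]) for a linear program LP with $m$ constraints and $n$ variables. Iteration $k+1$ solves a linear fractional pricing problem whose value $\mu^{k+1}\le 0$ is a minimum reduced cost, and the algorithm stops when this value is zero. The main result of [4], its Proposition 6, gives the super-geometric rate

$$|\mu^{k+1}|\le|\mu^1|\,(1-r^{1/k})^k, \tag{1}$$

where $r$ is the sum of the variables in the first iterate divided by that in the last.

For $r<1$, the right-hand side of (1) is always positive. It yields a termination bound only together with a lower bound on the nonzero values of $|\mu^k|$, such as one derived from the encoding length of the data. Moreover, its order $k^{-k}$ is optimal for black-box root finding [18]. A substantial improvement must therefore use the structure of LP.

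We show that the algorithm can be slow only while $|\mu^k|$ is near one of a limited number of critical values. Applying the argument behind (1) only near these values gives the following results for programs with a finite optimum.

- The number of iterations is at most linear in the *straight-line complexity*, up to a logarithmic factor that involves the ratio of the sums (Proposition 4). This is the main result.
- With at most two nonzeros per column, the number of iterations is polynomial in $n$ and $\log(1/r)$. The data enter the bound only through $r$ (Corollary 1).
- The number of iterations is also bounded in terms of the dimensions and the *circuit imbalance* $\kappa$ of the matrix, independently of the costs, the right-hand side and $r$ (Proposition 3).

Table 1 compares these bounds with our lower bounds. All of them count pricing problems. Each pricing problem is itself a linear program, and we make no claim about running times.

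**Table 1:** Number $K$ of improving iterations of Algorithm LFP.

| Class of programs | Upper bound on $K$ | Attained by examples |
|---|---|---|
| Totally unimodular | $4n+1$ | $K\ge n/3$ |
| Rank $m$, with $d=n-m\ge1$ | $1+2d\left(1+\frac{\ln(m\kappa)}{\ln(d+1)}\right)$ | $K\ge d$ |
| At most two nonzeros per column | $n^{O(1)}\ln(2/r)$ | $K=2^{\Omega(n)}$ and $K=\Omega(\ln(2/r))$ |
| Bounded feasible region | $O\left(\mathcal S_\eta\frac{\log(n/(\eta r_{\min}))}{\log n}\right)$ | $K\ge\mathcal S_1/4$ with $r_{\min}\ge 1/2$; $K=2^{\Omega(\sqrt n)}$ with $r_{\min}\ge1/4$ |

Section 2 recalls the algorithm and defines the two structural measures. Section 3 reviews earlier work. Section 4 localizes the rate (1) to the critical values, and Section 5 finds such values and derives the upper bounds. Section 6 presents the lower bounds, and Section 7 concludes.

## 2 The algorithm and two structural measures

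Let LP be the program

$$z^\star:=\min\{\mathbf c^\intercal\mathbf x:\mathbf x\in P\},\qquad P:=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},$$

with real data, $\mathbf A\in\mathbb R^{m\times n}$, $m\le n$ and $\mathbf b\ne\mathbf 0$. We assume throughout that $z^\star$ is finite.

**Notation.** Boldface letters denote vectors and matrices, and $\mathbf 1$ is the all-ones vector. The smallest sum $\mathbf 1^\intercal\mathbf x$ of an optimal solution is $s^\star$. When $P$ is bounded, the largest sum over $P$ is $s_{\max}$.

### 2.1 Algorithm LFP

The algorithm starts from a value $z^0>z^\star$, usually the cost of a feasible solution $\mathbf x^0$. Iteration $k+1$ minimizes $(\mathbf c^\intercal\mathbf x-z^k)/\mathbf 1^\intercal\mathbf x$ over $P$, in the Charnes–Cooper form [6]:

$$\mu^{k+1}:=\min\{\mathbf c^\intercal\mathbf y-z^k\theta:\ \mathbf A\mathbf y=\mathbf b\theta,\ \mathbf 1^\intercal\mathbf y=1,\ \mathbf y\ge\mathbf 0,\ \theta\ge0\}. \tag{2}$$

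We have $\mu^{k+1}=0$ exactly when $z^k=z^\star$, and the algorithm then stops. Otherwise $\mu^{k+1}<0$, and every optimal solution of (2) has $\theta>0$ because $z^\star$ is finite. The algorithm takes any such solution and sets $\mathbf x^{k+1}:=\mathbf y/\theta$.

For $k\ge1$, we write

$$z^k:=\mathbf c^\intercal\mathbf x^k,\qquad s^k:=\mathbf 1^\intercal\mathbf x^k,\qquad\lambda^k:=-\mu^k.$$

We also set $r:=s^1/s^\star$ and $r_{\min}:=s^1/s_{\max}$. The number of improving iterations is $K$, so that $\mathbf x^K$ is optimal and $\mu^{K+1}=0$. All our results hold for every way of breaking ties in (2).

### 2.2 Circuit imbalance

A *circuit* is a nonzero vector of $\ker\mathbf A$ with minimal support. The *circuit imbalance* $\kappa$ is the largest ratio $|v_i/v_j|$ of nonzero entries of a circuit $\mathbf v$. It equals 1 when $\mathbf A$ is totally unimodular. Every vector of $\ker\mathbf A$ is a sum of circuits that *conform* to it, meaning that each of their nonzero entries has the sign of the corresponding entry of the vector. See [11] for these facts.

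### 2.3 Straight-line complexity

Let $Q=\{\mathbf x\in\mathbb R^\nu:\hat{\mathbf A}\mathbf x=\hat{\mathbf b},\ \mathbf x\ge\mathbf 0\}$ be a nonempty polytope with a cost vector $\mathbf c$. Let $\operatorname{gap}(\mathbf x)$ be $\mathbf c^\intercal\mathbf x$ minus the minimum cost over $Q$. The *max central path* of Allamigeon et al. [2] has coordinates

$$f_j(g):=\max\{x_j:\mathbf x\in Q,\ \operatorname{gap}(\mathbf x)\le g\},\qquad g\ge0. \tag{3}$$

Each $f_j$ is nonnegative, bounded, nondecreasing, concave and piecewise linear. For $\eta\in(0,1]$, let $\mathrm{SLC}_\eta(f_j)$ be the least number of pieces of a continuous piecewise linear function $h$ with $\eta f_j\le h\le f_j$ on $[0,\infty)$. The *straight-line complexity* is

$$\mathcal S_\eta(Q):=\sum_{j=1}^\nu\mathrm{SLC}_\eta(f_j)\ \ge\ \nu .$$

We use it for $Q=P$ when $P$ is bounded. We also use it for the polytope

$$P^\square:=\{(\mathbf x,\mathbf x')\ge\mathbf 0:\ \mathbf A\mathbf x=\mathbf b,\ \mathbf x+\mathbf x'=s^\star\mathbf 1\},$$

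with zero costs on $\mathbf x'$. This polytope appears only in the analysis.

## 3 Related works

### 3.1 The Newton–Dinkelbach method

The update $z^{k+1}=\mathbf c^\intercal\mathbf y/\theta$ shows that Algorithm LFP is Dinkelbach's method [10] on the domain of (2). The one-step inequality behind (1) is known in that setting from Radzik [16]. Radzik [16] and McCormick and Ervolina [15] derive iteration bounds in terms of the size of integer data.

For ratios over subsets of $\{0,1\}^n$, Radzik [16] proves a bound of $O(n^2\log^2n)$ iterations, and Wang, Yang and Zhang [19] prove $O(n^2\log n)$. Dadush et al. [9] obtain $O(n\log n)$ for a look-ahead variant. These proofs count geometrically decreasing sums with small integer coefficients, and they do not cover an arbitrary real matrix.

Wang, Chen and Xia [18] consider monotone concave functions whose slopes are bounded away from zero and infinity. They show that the best worst-case error of a deterministic root-finding method after $k$ first-order queries is $\exp(-k\log k+O(k))$. This is the order of (1) for fixed $r<1$.

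### 3.2 Structural bounds for linear programs

The proof of Proposition 3 uses the variable-fixing idea of Tardos [17] and of Goldberg and Tarjan [12], expressed with circuits as in [11].

Allamigeon et al. [2] introduced straight-line complexity and gave an interior point method that takes $O(\sqrt n\log(n/\eta)\,\mathcal S_\eta)$ iterations. Their analysis cuts the central path into segments on which each coordinate is roughly constant or roughly proportional to the gap. It splits the kernel according to singular values and amortizes over the segments. Dadush, Kober and Koh [7] use such a decomposition for circuit walks. Lemma 1 below is a self-contained version of these ideas. Our contribution there is Lemma 2, which transfers them to the optimal solutions of a parametric objective, although these solutions may be far from the central path.

### 3.3 Folding constructions

The examples of Section 6.2 use the folding and the towers of rotated cones of Ben-Tal and Nemirovski [3], with folds written as the reflection relations of Kaibel and Pashkovich [14]. A similar recursion underlies the long central paths of [1]. We realize each fold with two nonzeros per column.

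## 4 Basic properties

The first proposition restates facts from [4]. We include the proof because we do not assume that $P$ is bounded.

**Proposition 1** *Let $k\ge0$ and $z^k>z^\star$. Then $\mathbf x^{k+1}$ minimizes $(\mathbf c+\lambda^{k+1}\mathbf 1)^\intercal\mathbf x$ over $P$, and*

$$z^k-z^{k+1}=\lambda^{k+1}s^{k+1},\qquad s^{k+1}\le s^\star. \tag{4}$$

*If $k\ge1$, then also*

$$s^k<s^{k+1},\qquad 0<\lambda^{k+1}\le\lambda^k\,(1-s^k/s^{k+1}). \tag{5}$$

**Proof.** By (2), every $\mathbf x\in P$ satisfies

$$\mathbf c^\intercal\mathbf x+\lambda^{k+1}\mathbf 1^\intercal\mathbf x\ge z^k, \tag{6}$$

with equality at $\mathbf x^{k+1}$. This gives the minimality and the equation in (4). Comparing with an optimal solution of sum $s^\star$ gives $\lambda^{k+1}(s^\star-s^{k+1})\ge z^{k+1}-z^\star\ge0$.

For $k\ge1$, the minimality of $\mathbf x^k$ gives

$$\lambda^k(s^{k+1}-s^k)\ge z^k-z^{k+1}=\lambda^{k+1}s^{k+1}>0,$$

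which is (5). □

The next proposition replaces the quotient $|\mu^{k+1}/\mu^1|$ in (1) by a quantity that does not decrease with $k$.

**Proposition 2** *Let $N\ge1$ be an integer, $\mathcal T$ a set of at most $N$ positive numbers, and $\Gamma\ge1/r$. Suppose that, for every $k\ge1$ with $\mathbf x^k$ nonoptimal,*

$$\lambda^{k+1}\le\tau\le\Gamma\lambda^k\quad\text{for some }\tau\in\mathcal T. \tag{7}$$

*If $\mathbf x^k$ is nonoptimal and $q:=k-2N\ge1$, then*

$$\Gamma^{-N}\le(1-r^{1/q})^q. \tag{8}$$

*Consequently,*

$$K\le1+2N\left(1+\frac{\ln\Gamma}{\ln(N+1)}\right). \tag{9}$$

**Proof.** Call $[\tau/\Gamma,\tau]$ the *window* of $\tau\in\mathcal T$. Call a step $i\in\{1,\dots,k\}$ *inner* if $\lambda^i$ and $\lambda^{i+1}$ lie in a common window.

Consider a step $i$ that is not inner, and the $\tau$ given by (7). If $\tau<\lambda^i$, then $\tau\in[\lambda^{i+1},\lambda^i)$. Otherwise $\lambda^i$ lies in the window of $\tau$ and $\lambda^{i+1}$ does not, so $\tau/\Gamma\in(\lambda^{i+1},\lambda^i]$. The values $\lambda^i$ strictly decrease, so each of these two events occurs at most once for a given $\tau$. We can thus select a set $I$ of $q$ inner steps.

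The ratios $\lambda^{i+1}/\lambda^i$ of the steps inside one window have product at least $1/\Gamma$. The ratios $\rho_i:=s^i/s^{i+1}$, $i\in I$, have product at least $s^1/s^{k+1}\ge r$. By (5) and two uses of the inequality of arithmetic and geometric means,

$$\Gamma^{-N}\le\prod_{i\in I}\frac{\lambda^{i+1}}{\lambda^i}\le\prod_{i\in I}(1-\rho_i)\le\Big(1-\frac1q\sum_{i\in I}\rho_i\Big)^q\le(1-r^{1/q})^q.$$

This proves (8).

Next, $0<1-r^{1/q}\le\ln(1/r)/q\le(\ln\Gamma)/q$. With $y:=q/\ln\Gamma$, inequality (8) gives $y\ln y\le N$. If $y>\sqrt{N+1}$, it follows that $y\le2N/\ln(N+1)$. The same bound holds otherwise, since $\sqrt{N+1}\,\ln(N+1)\le N$. Hence every nonoptimal $\mathbf x^k$ has $k\le2N+2N\ln\Gamma/\ln(N+1)$, which is (9). □

## 5 Finite convergence of the minimum reduced cost

It remains to find small sets $\mathcal T$ that satisfy (7).

### 5.1 A special case: bounded circuit imbalance

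When $\kappa$ is moderate, the optimal reduced costs serve as critical values.

**Proposition 3** *Let $\mathbf A$ have rank $m$, and let $d:=n-m\ge1$. Then*

$$K\le1+2d\left(1+\frac{\ln(m\kappa)}{\ln(d+1)}\right).$$

*For every totally unimodular $\mathbf A$, we have $K\le4n+1$.*

**Proof.** Let $B$ be a primal and dual feasible basis, with solution $\mathbf x^\star$ and reduced costs $\bar{\mathbf c}\ge\mathbf 0$. Then $\mathbf c^\intercal\mathbf x-z^\star=\bar{\mathbf c}^\intercal\mathbf x$ on $P$. Let $\mathcal T$ be the set of positive entries of $\bar{\mathbf c}$, and let $N:=d$ and $\Gamma:=m\kappa$.

Each column of $\mathbf A_B^{-1}\mathbf A$ is a unit vector or, up to sign, the basic part of a circuit whose nonbasic entry is 1. Its $\ell_1$-norm is therefore at most $m\kappa$. Since $\mathbf x^\star_B=\mathbf A_B^{-1}\mathbf A\mathbf x^1$, we get $s^\star\le m\kappa s^1$, that is, $\Gamma\ge1/r$.

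Let $\mathbf x^k$ be nonoptimal, with $k\ge1$. Among the indices with $x^k_j>0$, choose $j$ with the largest $\bar c_j$. Then $\bar c_j>0$, so $j\notin B$. By (4),

$$\lambda^{k+1}s^{k+1}\le\bar{\mathbf c}^\intercal\mathbf x^k\le\bar c_js^k,$$

and thus $\lambda^{k+1}\le\bar c_j$.

Write $\mathbf x^k-\mathbf x^\star$ as a sum of conforming circuits. One of them, say $\mathbf v$, has $v_j>0$. Its nonbasic entries are nonnegative, and $\mathbf x^k-\mathbf v\in P$. Proposition 1 gives $(\mathbf c+\lambda^k\mathbf 1)^\intercal\mathbf v\le0$. Since $\mathbf v$ has at most $m$ nonzero entries besides $v_j$,

$$\bar c_jv_j\le\bar{\mathbf c}^\intercal\mathbf v=\mathbf c^\intercal\mathbf v\le-\lambda^k\mathbf 1^\intercal\mathbf v\le\lambda^km\kappa\,v_j.$$

So (7) holds with $\tau=\bar c_j$, and Proposition 2 applies.

For a totally unimodular matrix, first delete the redundant rows. If $d=0$, then $P$ is a single point and $K\le1$. Otherwise use $\kappa=1$ and $d/\ln(d+1)\le n/\ln(n+1)$. □

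### 5.2 The general bound

In the next two lemmas, $Q$ is a polytope as in Section 2.3, $\eta\in(0,1]$ and $\mathcal S:=\mathcal S_\eta(Q)$. The first lemma constructs the critical values.

**Lemma 1** *Assume that no coordinate vanishes identically on $Q$. There are positive functions $\xi_1,\dots,\xi_\nu$ on $(0,\infty)$ with*

$$\eta f_j/2\le\xi_j\le f_j, \tag{10}$$

*and a set $\Sigma$ of at most $4\mathcal S$ positive numbers, such that the following holds on every interval $[\alpha,\beta]\subset(0,\infty)$ disjoint from $\Sigma$.*

*a) Each $\xi_j$ is either constant or proportional to its argument.*

*b) If $g\in[\alpha,\beta]$, $R>0$, $\mathbf v\in\ker\hat{\mathbf A}$ and $\sum_j(v_j/\xi_j(g))^2\le R^2$, then $\mathbf v=\mathbf v'+\mathbf v''$ with $\mathbf v',\mathbf v''\in\ker\hat{\mathbf A}$ and*

$$|v'_j|\le R\,\xi_j(\alpha),\qquad|v''_j|\le\frac{Rg}{\beta}\,\xi_j(\beta)\qquad\text{for all }j. \tag{11}$$

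**Proof.** *The functions.* Fix $j$. Mixing an optimal point with a point where $x_j>0$ shows that $f_j(g)>0$ for $g>0$. Let $h$ attain $p:=\mathrm{SLC}_\eta(f_j)$, with pieces starting at $0=g_0<\dots<g_{p-1}$. Since $h$ is bounded, its last piece is constant. Define

$$\xi_j(g):=\max\{f_j(g_i),\ f_j(g_{i+1})\,g/g_{i+1}\}\quad\text{for }g\in[g_i,g_{i+1}],$$

and $\xi_j(g):=f_j(g_{p-1})$ for $g\ge g_{p-1}$.

Because $f_j$ is nondecreasing and $f_j(g)/g$ is nonincreasing, $\xi_j$ is continuous and $\xi_j\le f_j$. On $[g_i,g_{i+1}]$, the value $h(g)$ is a convex combination of $h(g_i)$ and $h(g_{i+1})$, with weight at most $g/g_{i+1}$ on the latter. Hence $h\le2\xi_j$ there, and this also holds on the last piece. This proves (10).

The function $\xi_j$ switches between being constant and being proportional to $g$ at most $2(p-1)$ times. Over all coordinates, there are at most $2(\mathcal S-\nu)$ switches.

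*The set $\Sigma$.* The switching points cut $(0,\infty)$ into open intervals. On such an interval $I$, let $J_0$ index the constant functions and $J_1$ the proportional ones. The quadratic forms

$$q_0(\mathbf v):=\sum_{j\in J_0}\Big(\frac{v_j}{\xi_j(g)}\Big)^2,\qquad q_1(\mathbf v):=\sum_{j\in J_1}\Big(\frac{g\,v_j}{\xi_j(g)}\Big)^2 \tag{12}$$

are the same for all $g>0$ in the closure of $I$. Their sum is positive definite, so $\ker\hat{\mathbf A}$ has a basis $(\mathbf e_i)$ that is orthogonal for both. Put

$$\sigma_i:=\sqrt{q_1(\mathbf e_i)/q_0(\mathbf e_i)}\in[0,\infty].$$

Let $\Sigma$ consist of the switching points and, for each interval $I$, of those of its numbers $\sigma_i$ that lie in $I$.

*The size of $\Sigma$.* For $g>0$ in the closure of $I$, let $\iota_I(g)$ be the number of indices with $\sigma_i<g$. This is the negative index of inertia, on $\ker\hat{\mathbf A}$, of the form

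$$\frac{q_1(\mathbf v)}{g^2}-q_0(\mathbf v)=\sum_{j\in J_1}\Big(\frac{v_j}{\xi_j(g)}\Big)^2-\sum_{j\in J_0}\Big(\frac{v_j}{\xi_j(g)}\Big)^2.$$

Suppose that $\ell$ coordinates switch at the common endpoint $g$ of two intervals $I$ and $I'$. At $g$, the two forms agree on the subspace where these coordinates vanish, which has codimension at most $\ell$. Hence $|\iota_I(g)-\iota_{I'}(g)|\le\ell$.

Now let $g$ run from $0$ to $\infty$. The index stays in $[0,\nu]$. Within an interval it never decreases, and it increases at each $\sigma_i$ in that interval. Its total decrease at the switching points is at most $2(\mathcal S-\nu)$. So at most $\nu+2(\mathcal S-\nu)$ numbers $\sigma_i$ enter $\Sigma$. Adding the switching points gives $|\Sigma|\le4\mathcal S$.

*The two properties.* An interval $[\alpha,\beta]$ disjoint from $\Sigma$ lies in a single $I$, which gives a). Each $\sigma_i$ of $I$ is then below $\alpha$ or above $\beta$. Expand $\mathbf v$ in the basis $(\mathbf e_i)$. Let $\mathbf v'$ collect the terms with $\sigma_i<\alpha$, and $\mathbf v''$ the others.

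The hypothesis of b) reads $q_0(\mathbf v)+q_1(\mathbf v)/g^2\le R^2$. By orthogonality,

$$q_0(\mathbf v')\le R^2,\qquad q_1(\mathbf v')\le\alpha^2q_0(\mathbf v')\le\alpha^2R^2,$$

$$q_1(\mathbf v'')\le g^2R^2,\qquad q_0(\mathbf v'')\le q_1(\mathbf v'')/\beta^2\le g^2R^2/\beta^2.$$

Evaluating (12) at $\alpha$ for $\mathbf v'$ and at $\beta$ for $\mathbf v''$ gives (11). □

The second lemma says that a minimizer of a perturbed objective cannot have a positive gap far from the critical values, unless the perturbation reaches the next critical value.

**Lemma 2** *Let $M:=2\nu^{3/2}/\eta$. There is a set $\Sigma$ of at most $4\mathcal S$ positive numbers with the following property. Suppose that the linear function defined by $\mathbf w$ takes values in $[0,\bar s]$ on $Q$, that $\lambda>0$, and that $\mathbf x$ minimizes $(\mathbf c+\lambda\mathbf w)^\intercal\mathbf x$ over $Q$. If $g:=\operatorname{gap}(\mathbf x)>0$, then $\Sigma$ meets the interval*

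$$\Big[\frac{g}{4M},\ 4M\lambda\bar s\Big].$$

**Proof.** Delete the coordinates that vanish on $Q$. This decreases $\nu$ and $\mathcal S$, so it only strengthens the claim. Take $\Sigma$ and the functions $\xi_j$ from Lemma 1.

Let $\mathbf x^\star\in Q$ have zero gap. Comparing $\mathbf x$ with $\mathbf x^\star$ gives $g\le\lambda\bar s$. Put

$$\beta:=4M\lambda\bar s>g,\qquad\varepsilon:=Mg/\beta\le1/4,\qquad R:=M/\nu=2\sqrt\nu/\eta.$$

Suppose that the claim fails. Since $\Sigma$ is finite, there is $\alpha\in(0,g/(4M))$ such that $[\alpha,\beta]$ is disjoint from $\Sigma$. We construct a point of $Q$ that is better than $\mathbf x$.

By (10), we have $|x_j-x_j^\star|\le f_j(g)\le2\xi_j(g)/\eta$. Hence Lemma 1 b) gives $\mathbf x-\mathbf x^\star=\mathbf v'+\mathbf v''$ satisfying (11).

For $t>0$, let $\hat{\mathbf x}(t)$ be the average of $\nu$ points that attain $f_1(t),\dots,f_\nu(t)$. Then

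$$\hat{\mathbf x}(t)\in Q,\qquad\operatorname{gap}(\hat{\mathbf x}(t))\le t,\qquad\hat x_j(t)\ge\xi_j(t)/\nu.$$

By (11), the points $\hat{\mathbf x}(\alpha)-\mathbf v'/M$ and $\hat{\mathbf x}(\beta)+\mathbf v''/\varepsilon$ are nonnegative, so they belong to $Q$. The first has a nonnegative gap, and the second has a nonnegative product with $\mathbf w$. Therefore

$$\mathbf c^\intercal\mathbf v'\le M\alpha,\qquad-\mathbf w^\intercal\mathbf v''\le\varepsilon\bar s. \tag{13}$$

Now set $t:=\alpha\beta/g\in[\alpha,\beta]$ and

$$\tilde{\mathbf x}:=\mathbf x^\star+\mathbf v'=\mathbf x-\mathbf v'',\qquad\mathbf x^+:=(1-\varepsilon)\tilde{\mathbf x}+\varepsilon\hat{\mathbf x}(t).$$

We check that $\mathbf x^+\ge\mathbf 0$ using Lemma 1 a).

- If $\xi_j$ is constant on $[\alpha,\beta]$, then $\tilde x_j\ge-|v''_j|\ge-(Rg/\beta)\,\xi_j(t)$.
- If $\xi_j$ is proportional, then $\tilde x_j\ge-|v'_j|\ge-R(\alpha/t)\,\xi_j(t)=-(Rg/\beta)\,\xi_j(t)$.

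Since $Rg/\beta=\varepsilon/\nu$, both cases give $\tilde x_j\ge-\varepsilon\hat x_j(t)$. Thus $\mathbf x^+\in Q$.

Finally, (13) gives

$$\operatorname{gap}(\mathbf x^+)\le M\alpha+\varepsilon t=2M\alpha<g/2,$$

$$\lambda\mathbf w^\intercal\mathbf x^+\le\lambda\mathbf w^\intercal\mathbf x+2\lambda\varepsilon\bar s=\lambda\mathbf w^\intercal\mathbf x+g/2.$$

The sum of these inequalities contradicts the minimality of $\mathbf x$. □

We can now state the main result. Case a) is the bounded setting assumed in the analysis of [4]. Case b) needs no boundedness and uses the ratio $r$ of (1).

**Proposition 4** *Let $\eta\in(0,1]$, and choose $\mathcal S$ and $\Gamma$ in one of two ways:*

*a) $\mathcal S:=\mathcal S_\eta(P)$ and $\Gamma:=64n^3/(\eta^2r_{\min})$, provided that $P$ is bounded;*

*b) $\mathcal S:=\mathcal S_\eta(P^\square)$ and $\Gamma:=512n^4/(\eta^2r)$.*

*If $q\ge1$ is an integer with $(1-r^{1/q})^q<\Gamma^{-4\mathcal S}$, then $K\le8\mathcal S+q$. Moreover,*

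$$K\le1+8\mathcal S\left(1+\frac{\ln\Gamma}{\ln(4\mathcal S+1)}\right). \tag{14}$$

**Proof.** In case a), apply Lemma 2 with $Q=P$, $\nu=n$, $\mathbf w=\mathbf 1$ and $\bar s=s_{\max}$. In case b), apply it with $Q=P^\square$, $\nu=2n$, $\mathbf w=(\mathbf 1,\mathbf 0)$ and $\bar s=ns^\star$. In that case, every point of $P$ with sum at most $s^\star$ extends to a point of $Q$. This includes an optimal solution and, by (4), every $\mathbf x^k$ with $k\ge1$.

In both cases, the minimum cost over $Q$ is $z^\star$, and $\mathbf x^k$ minimizes $(\mathbf c+\lambda^k\mathbf w)^\intercal\mathbf x$ over $Q$. Also $\Gamma=16M^2\bar s/s^1\ge1/r$.

Let $\mathbf x^k$ be nonoptimal, with $k\ge1$. Its gap is at least $z^k-z^{k+1}\ge\lambda^{k+1}s^1$. By Lemma 2, some $\sigma\in\Sigma$ satisfies

$$\frac{\lambda^{k+1}s^1}{4M}\le\sigma\le4M\lambda^k\bar s.$$

This is (7) for $\mathcal T:=(4M/s^1)\Sigma$. Proposition 2 with $N=4\mathcal S$ gives both claims. □

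Since $\mathcal S\ge n$, case a) yields $K=O(\mathcal S\log(n/(\eta r_{\min}))/\log n)$ for $n\ge2$. In particular, $K=O(\mathcal S)$ whenever $1/\eta$ and $1/r_{\min}$ are polynomially bounded in $n$.

### 5.3 Two nonzeros per column

Up to a positive scaling of the columns, which does not change straight-line complexity, a *minimum-cost generalized flow problem* is a program in standard form whose columns each have exactly one positive and one negative entry. Its circuit imbalance can be arbitrarily large, so Proposition 3 gives no polynomial bound. We use the following result.

**Theorem** (Dadush, Koh, Natura, Olver and Végh [8]) *There is a polynomial $\varphi$ with the following property. In a minimum-cost generalized flow problem with at most $e$ rows, at most $e$ columns and a nonempty bounded feasible region, every function (3) satisfies $\mathrm{SLC}_{1/\varphi(e)}(f_j)\le\varphi(e)$.*

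**Corollary 1** *If every column of $\mathbf A$ has at most two nonzero entries, then $K=O(n^C\ln(2/r))$ for an absolute constant $C$.*

**Proof.** For each column $j$ with two nonzero entries, substitute $s^\star-x_j'$ for $x_j$ in one of its two rows. This describes $P^\square$ by a system with matrix $\hat{\mathbf A}$ and right-hand side $\hat{\mathbf b}$ in which every column has one or two nonzero entries.

We now apply the doubling of Hochbaum [13]. Write $\hat{\mathbf A}=\mathbf A_1+\mathbf A_2$ column by column. Two entries of opposite signs both go to $\mathbf A_1$. Two entries of the same sign go one to each matrix. A single entry is split into equal halves. The system

$$\mathbf A_1\mathbf y+\mathbf A_2\mathbf y'=\hat{\mathbf b},\qquad-\mathbf A_2\mathbf y-\mathbf A_1\mathbf y'=-\hat{\mathbf b},\qquad\mathbf y,\mathbf y'\ge\mathbf 0$$

has one positive and one negative entry in each column. It has $4n$ columns and at most $4n$ rows.

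Each solution gives a point $(\mathbf y+\mathbf y')/2$ of $P^\square$, whose cost we assign to that solution. Conversely, each point of $P^\square$ gives a solution with $\mathbf y=\mathbf y'$. The doubled problem is thus feasible, has a bounded region and has optimal value $z^\star$. The function (3) of $y_j$ lies between $f_j$ and $2f_j$, where $f_j$ refers to $P^\square$.

Halving the approximations supplied by the theorem gives $\mathcal S_\eta(P^\square)\le2n\varphi(4n)$ for $\eta=1/(2\varphi(4n))$. Proposition 4 b) completes the proof. □

## 6 Lower bounds

### 6.1 A network example

The first example shows that the linear dependence on $n$ in Proposition 3, and on $\mathcal S$ in Proposition 4, cannot be improved.

**Proposition 5** *For every $d\ge1$, there are a totally unimodular program with $n=3d$ and $m=2d$, and a feasible starting point, for which $\mathcal S_1(P)=4d$, $r_{\min}\ge1/2$ and $K\ge d$.*

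**Proof.** Let $\delta:=1/(3d)$. Minimize $\sum_j\delta^jx_j$ over nonnegative variables subject to

$$x_j+y_j=1,\qquad y'_j-y_j=0,\qquad j=1,\dots,d.$$

The matrix is a node-arc incidence matrix with one row removed. The sum of the variables is $2d-\sum_jx_j\in[d,2d]$, and $z^\star=0$. The functions (3) equal $\min\{1,g/\delta^j\}$ for $x_j$ and 1 for the other variables, so $\mathcal S_1(P)=4d$.

Start with $x^0_j=1$ for all $j$. Suppose that $k<d$ and that $x^k_j=1$ for all $j>k$. Then $z^k\ge\delta^{k+1}$, and (6) at the optimal solution gives $\lambda^{k+1}\ge z^k/(2d)>\delta^{k+2}$. The next iterate minimizes $\sum_j(\delta^j-\lambda^{k+1})x_j$, so $x_j^{k+1}=1$ for all $j>k+1$. By induction, $\mathbf x^{d-1}$ is nonoptimal. □

### 6.2 Folded hyperbolas

Fix $t>1$ and an integer $D\ge2$. The system $F_t(u,v,w)$ has nonnegative variables, with $(u_D,v_D)=(u,v)$. It consists of the equations $u_1=tw$ and $v_1=w/t$ and, for $i=2,\dots,D$ and $\tau_i:=t^{2^{i-1}}$, of

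$$\begin{aligned}
u_i/\tau_i-\alpha_i-\beta_i&=0, & \tau_iv_i-\alpha_i'-\beta_i'&=0,\\
\alpha_i+\gamma_i&=w, & \alpha_i'+\gamma_i'&=w,\\
-\gamma_i-\gamma_i'-v_{i-1}&=-w,\qquad & \beta_i+\beta_i'-u_{i-1}&=-w.
\end{aligned} \tag{15}$$

When $w$ is a constant, there are $8D-6$ variables, and each column has at most one positive and at most one negative entry.

**Lemma 3** *a) Every solution of $F_t(u,v,w)$ satisfies $uv\ge w^2$ and $u\le t^{2^D-1}w$, and all its variables are bounded by a fixed multiple of $w$.*

*b) For every $w>0$ and every odd integer $a$ with $0<a<2^D$, there is a solution with $(u,v)=(t^aw,t^{-a}w)$.*

**Proof.** At level $i$, put $U:=u_i/\tau_i$ and $V:=\tau_iv_i$.

a) Equations (15) give

$$v_{i-1}=\alpha_i-\gamma_i'\le U,\qquad v_{i-1}=\alpha'_i-\gamma_i\le V,\qquad u_{i-1}+v_{i-1}=U+V.$$

Hence $u_iv_i-u_{i-1}v_{i-1}=(U-v_{i-1})(V-v_{i-1})\ge0$ and $\max\{U,V\}\le u_{i-1}$. All three claims follow by induction on $i$.

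b) Suppose that $(u_i,v_i)=(t^aw,t^{-a}w)$, with $a$ odd and $0<a<2^i$. Then $(U,V)=(t^{a'}w,t^{-a'}w)$, where $a':=a-2^{i-1}$ is odd and $|a'|<2^{i-1}$. Set $\alpha_i:=\min\{U,w\}$ and $\alpha'_i:=\min\{V,w\}$. Equations (15) then determine nonnegative values for the other variables of this level, with $(u_{i-1},v_{i-1})=(t^{|a'|}w,t^{-|a'|}w)$. At level 1 the exponent equals 1, as required. □

**Proposition 6** *For every $D\ge4$, there are programs with rational data and bounded feasible regions, and feasible starting points, with the following properties.*

*a) Each column has at most two nonzero entries, $n=8D-6$, $\log_2(1/r)\le2^D$, and $K\ge\lfloor(2^D-2)/8\rfloor$.*

*b) We have $n\le8D^2$, $r\ge r_{\min}\ge1/4$, and $K\ge k_0:=\lfloor(2^D-2)/(D+7)\rfloor$. Moreover, $|\mu^{k+1}|\ge|\mu^1|\,2^{-(D+7)k}/8$ for all $k<k_0$.*

**Proof.** We take $L=1$ for a) and $L=D$ for b). Put $p:=2^L-1$ and $t:=1+1/p$, so that $2\le t^p<3$.

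*The program.* It has variables $u,w_0,\dots,w_{L-1}$, and $w_L:=1$ is a constant. Minimize $w_0$ subject to the systems

$$F_{t_l}(u,w_{l-1},w_l),\qquad t_l:=t^{2^{L-l}},\qquad l=1,\dots,L,$$

each with its own auxiliary variables.

By Lemma 3 a) and downward induction on $l$, the feasible region is bounded, $0<u\le t^{2^D-1}$, and $w_l\ge u^{1-2^{L-l}}$. By Lemma 3 b), the values $u=t^a$ and $w_l=u^{1-2^{L-l}}$ are feasible for every odd $a$ with $0<a<2^D$.

Rescale all columns except that of $u$ so that the corresponding variables sum to at most $1/p$ on the feasible region. The cost is rescaled with its column. The cost $z$ and the sum $s$ of the variables then have two properties.

- (i) Every feasible solution satisfies $zs^p\ge1$ and $s\le t^{2^D}$.
- (ii) For each odd $a$ with $0<a<2^D$, some feasible solution has $z=t^{-ap}$ and $s\le t^{a+1}$.

*The iterates.* Start from the solution in (ii) with $a=1$, so that $z^0=t^{-p}$. Let $\Lambda:=2^{L+7}$ and $k_0:=\lfloor(2^D-2)/(L+7)\rfloor$. Since $t^p\ge2$, we have $z^0\Lambda^{-k_0}\ge t^{-(2^D-1)p}$. We show by induction that $z^k\ge z^0\Lambda^{-k}$ for $k\le k_0$.

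Assume this for some $k<k_0$. Then $z^k/(p+1)\ge t^{-(2^D-1)p}$. Hence there is a least positive odd $a<2^D$ with $t^{-ap}\le z^k/(p+1)$, and $\mathbf x^k$ is nonoptimal by (ii). Since $z^k\le t^{-p}$, we have $a\ge3$. By (6) and (ii),

$$\lambda^{k+1}\ge\frac{z^k-t^{-ap}}{t^{a+1}}\ge z^kt^{-a-2}. \tag{16}$$

By (4) and (i), $\lambda^{k+1}s^{k+1}<z^k$, so $s^{k+1}<t^{a+2}$. Property (i) and the minimality of $a$ now give

$$z^{k+1}>t^{-(a-2)p}\,t^{-4p}>\frac{z^k}{81(p+1)}>\frac{z^k}{\Lambda}.$$

This completes the induction and shows that $K\ge k_0$.

*The two cases.* Since $z^1<1$, property (i) gives $s^1\ge1$. Therefore $r\ge r_{\min}\ge t^{-2^D}$ and $\lambda^1\le z^0$. For $L=1$ we have $t=2$, which gives a). For $L=D$ we have $t^{2^D}=(1+1/p)^{p+1}\le4$. Thus $r_{\min}\ge1/4$, and (16) yields $\lambda^{k+1}\ge z^k/8\ge\lambda^1\Lambda^{-k}/8$, which gives b). □

Part a) shows that Algorithm LFP is not strongly polynomial, even with two nonzeros per column. It also shows that $\ln(2/r)$ cannot be replaced by any smaller power of itself in Corollary 1.

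Part b) excludes a bound polynomial in $n$ and $\log(1/r)$ for general programs. At $k=k_0-1$, it gives $|\mu^{k+1}/\mu^1|\ge k^{-(1+o(1))k}$ as $D\to\infty$. The leading term of the exponent in (1) is therefore attained with only $O(\log^2k)$ variables.

In both parts the coefficients have exponentially many digits in $D$, so the examples are consistent with bounds that are polynomial in the encoding length.

## 7 Conclusion

We have turned the super-geometric rate of Algorithm LFP into bounds on its exact termination, without modifying the algorithm. The general bound is linear in the straight-line complexity, up to a logarithmic factor that involves the ratio of the sums. The worst-case number of iterations is $\Theta(n)$ for totally unimodular matrices. It is polynomial in $n$ and $\log(1/r)$, but not in $n$ alone, for two nonzeros per column. For general matrices it is superpolynomial in $n$ even when $r\ge1/4$.

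Two questions remain open. We have not determined the best power of $n$ in Corollary 1. We also do not know whether the product of a polynomial and $\ln(2/r)$ in that corollary can be replaced by their sum.
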